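# Steering Rules Can Stabilize a Saddle Point of the Constraint Violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steering rules adjust the penalty parameter of an SQP method in response to the current iterate. This paper shows that such feedback can turn a saddle point of the constraint violation into an attractor. For the line search method of Byrd, Lopez-Calva and Nocedal, we construct a feasible projection problem on which every run from an open set of starting points converges to an infeasible, nondegenerate saddle point. The limit is more infeasible than every iterate. The conclusion survives small $C^2$ perturbations of all problem functions, and it holds for all choices of Hessian approximations and trust region radii within prescribed bounds. We assume that the backtracking factor is at least $1/2$, that the Armijo constant is small enough for these data, and that each increased penalty parameter exceeds some rejected value by at most a fixed factor. The problem depends on these parameters and has large dimension. On the unperturbed problem, postponing each increase until the penalty function is nearly stationary yields only KKT limit points, from every starting point.

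## 1 Introduction

A nonlinear programming method that fails to find a feasible point should explain why. The usual explanation is an *infeasible stationary point*, at which the constraint violation $v$ is positive and cannot be reduced to first order. Steering rules [7] help a penalty method to reach either a solution or such a point. They compare each step with the best local improvement in linearized feasibility, and they raise the penalty parameter if the step falls short. The idea has been used for infeasibility detection [2, 4], inexact SQP methods [3] and augmented Lagrangian methods [8]. Byrd, Lopez-Calva and Nocedal [6] built it into a line search SQP method, and they call a problem *locally infeasible* if it has an infeasible stationary point.

Such a point need not be a local minimizer of $v$, and at a saddle point the verdict has little value. One would normally dismiss this possibility. Gradient descent with a small fixed step avoids strict saddles from almost every starting point [10]. Related results hold for prescribed step size schedules [13] and for a stabilized Armijo search [12]. For nonsmooth composite functions, which include exact penalty functions, active strict saddles are unstable under the proximal linear iteration [9].

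All of these results concern a fixed function. A steering method works with $f/\pi+v$, and it chooses $\pi$ after looking at the iterate. A change in $\pi$ moves the saddle points of this function, so the rules act as a feedback control near an unstable equilibrium. Can they hold the iterates at a saddle point of $v$?

We show that they can. For the method of [6] we construct a feasible problem whose only infeasible stationary point is a nondegenerate saddle, together with an open set from which the iterates converge to it. Every step achieves the required progress in linearized feasibility, and yet the limit has a larger violation than any iterate. The Hessian approximations, trust region radii and penalty increases may be chosen at random, or with full knowledge of the problem, as long as they respect fixed bounds. The line search must use a backtracking factor of at least $1/2$ and a small enough Armijo constant. The values used in [6] qualify when the ratio of the bounds on the Hessian approximations is at most 25.

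The closest earlier examples that we know are of two kinds. Wächter and Biegler [14], Byrd, Marazzi and Nocedal [5] and Leyffer [11] exhibit convergence to nonstationary points. Our limit is stationary, in agreement with the theory in [6]. Saddles that attract open sets appear in [9, Section 1.1] and [12, Remark 6], but there the effect disappears when the function is tilted or the step size is perturbed. Our example persists under small $C^2$ perturbations, so no genericity assumption on the data can exclude it. The proof rescales the state by $\pi$ and finds an invariant region, in a way that resembles the zooming strategies of quantized control [1].

Section 2 recalls the method. The problem is constructed and analyzed in Section 3. Section 4 shows that the penalty update is responsible, by changing it in two ways.

## 2 The Line Search Steering Method

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } c_i(x)\le 0,\quad i\in\mathcal I. \tag{2.1}$$

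Equality constraints will not be needed. With $[a]_+=\max\{a,0\}$, the violation and the penalty function are

$$v(x)=\sum_i[c_i(x)]_+,\qquad \phi_\pi(x)=f(x)+\pi v(x).$$

Their models at an iterate $x_k$ are

$$m_k(d)=\sum_i[c_i(x_k)+\nabla c_i(x_k)^Td]_+,\qquad q_k^\pi(d)=f(x_k)+\nabla f(x_k)^Td+\tfrac12d^TW_kd+\pi m_k(d),$$

where $W_k$ is symmetric positive definite. Let $d_k(\pi)$ minimize $q_k^\pi$, and let $d_k^{\rm LP}$ minimize $m_k$ subject to $\|d\|_\infty\le\Delta_k$. We call $\pi$ *acceptable* at iteration $k$ if

$$m_k(0)-m_k(d_k(\pi))\ge\epsilon_1[m_k(0)-m_k(d_k^{\rm LP})], \tag{2.2}$$

$$q_k^\pi(0)-q_k^\pi(d_k(\pi))\ge\epsilon_2\pi[m_k(0)-m_k(d_k^{\rm LP})], \tag{2.3}$$

and if, in addition, $m_k(d_k(\pi))=0$ whenever $m_k(d_k^{\rm LP})=0$. These are the three steering rules of [6], whose method can be stated as follows.

**Algorithm I: Line Search Steering Method**

Initial data: $x_1$; $\pi_1,\rho>0$; $0<\epsilon_2\le\epsilon_1\le1$; $\tau,\eta\in(0,1)$; $0<\Delta_{\min}\le\Delta_{\max}$.

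For $k=1,2,\dots$

1. Choose $W_k$ and $\Delta_k\in[\Delta_{\min},\Delta_{\max}]$. Stop if $d_k(\pi_k)=0$ and $v(x_k)=0$.
2. If $m_k(d_k(\pi_k))=0$, set $\pi_{k+1}=\pi_k$ and go to Step 5.
3. Stop if $0<m_k(0)=m_k(d_k^{\rm LP})$.
4. If $\pi_k$ is acceptable, set $\pi_{k+1}=\pi_k$. Otherwise choose an acceptable $\pi_{k+1}\ge\pi_k+\rho$.
5. With $\pi=\pi_{k+1}$ and $d_k=d_k(\pi)$, let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ for which
$$\phi_\pi(x_k)-\phi_\pi(x_k+\alpha d_k)\ge\eta\alpha[q_k^\pi(0)-q_k^\pi(d_k)]. \tag{2.4}$$
Set $x_{k+1}=x_k+\alpha_kd_k$.

If $\pi$ is acceptable, then so is every $\pi'>\pi$. Indeed, $m_k(d_k(\pi))$ is nonincreasing in $\pi$ [6, proof of Lemma 3.5], and

$$q_k^{\pi'}(0)-q_k^{\pi'}(d_k(\pi'))\ge q_k^\pi(0)-q_k^\pi(d_k(\pi))+(\pi'-\pi)[m_k(0)-m_k(d_k(\pi))].$$

Together with $\epsilon_1\ge\epsilon_2$, this gives (2.3) for $\pi'$.

We also recall that $x$ is stationary for $v$ if and only if there is a vector $\lambda\in[0,1]^{\mathcal I}$ with

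$$\sum_i\lambda_i\nabla c_i(x)=0,\qquad \sum_i\lambda_ic_i(x)=v(x). \tag{2.5}$$

At a feasible point, the Mangasarian–Fromovitz constraint qualification (MFCQ) fails if and only if (2.5) holds with some $\lambda\ne0$.

## 3 Convergence Analysis

Algorithm I leaves $W_k$, $\Delta_k$ and the size of each penalty increase open. We allow any choices that satisfy the following conditions.

**Assumptions I.**

A1. There are constants $0<\mu_{\min}\le\mu_{\max}$ such that $\mu_{\min}I\preceq W_k\preceq\mu_{\max}I$. We write $\chi=\mu_{\max}/\mu_{\min}$.

A2. There is a constant $\Gamma>1$ such that, whenever $\pi_{k+1}>\pi_k$, we have $\pi_{k+1}\le\Gamma\pi'$ for some $\pi'\ge\pi_k$ that is not acceptable.

A3. The line search parameters satisfy $\tau\ge\frac12$ and
$$2\tau(1-\eta)\ge1-\frac{1-\tau}{200\chi}.$$

Assumption A1 is also made in [6]. The experiments in that paper multiply $\pi$ by 10 until it is acceptable, which satisfies A2 with $\Gamma=10$. They use $\tau=\frac12$ and $\eta=10^{-4}$, for which A3 means $\chi\le25$. If $2\tau(1-\eta)\ge1$, then A3 holds for every $\chi$.

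The algorithm is invariant under three changes of scale:

- rescaling $x$, together with $\Delta_k$ and $W_k$;
- multiplying $f$, $W_k$, $\pi$ and $\rho$ by a positive constant;
- multiplying all constraints by a positive constant and dividing $\pi$ and $\rho$ by it.

We may therefore assume that $\Delta_{\max}=\frac14$, that $\mu_{\max}=1$, and that $\pi_1$ is as large as we wish.

We now construct the problem. Define

$$\sigma=\tau^{-1/2},\qquad\theta=\tau^{-1/4},\qquad C=\frac{28\chi}{1-\tau},\qquad r=\frac{60C}{\epsilon_1\Delta_{\min}},\qquad T=1+r.$$

Let $K$ be a large integer, and set $\nu=r/K$ and $n=K^2+2$. We use orthonormal coordinates $x=(y,z,s,\zeta)$ in $\mathbb R^n$. Here $y$ and $z$ are the first two variables, $s$ is the sum of the other $K^2$ variables divided by $K$, and $\zeta\in\mathbb R^{K^2-1}$ completes the system. The trust region $\|d\|_\infty\le\Delta$, which refers to the original variables, has the following property:

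$$\begin{gathered}\text{its points satisfy } |d_y|\le\Delta,\ |d_z|\le\Delta,\ |d_s|\le K\Delta,\\ \text{and it contains every such point with } d_\zeta=0.\end{gathered} \tag{3.1}$$

The problem is

$$\begin{aligned}\text{minimize}\quad&f(x)=\tfrac12\|x-p\|^2,\qquad p=(0,K,4\sqrt K,0),\\ \text{subject to}\quad&c(x)=\kappa_0+\tfrac12x^THx\le0,\\ &-1\le y\le\sigma,\quad-T\le z\le1,\quad-1\le s\le K,\quad|\zeta_j|\le K^{-3},\end{aligned} \tag{3.2}$$

where

$$\tfrac12x^THx=\frac K2y^2+\frac12(z-\nu s)^2-\frac{\nu^2}{64}s^2+TK^3\|\zeta\|^2,\qquad\kappa_0=\frac1{4K^6\|H^{-1}\|}.$$

Each bound counts as one linear constraint in (2.1), and $\mathcal P$ denotes the box that the bounds define. The matrix $H$ is nonsingular and has exactly one negative eigenvalue. Since $v=c$ near the origin, the origin is a nondegenerate saddle point of $v$.

The mechanism is as follows. The objective pushes $s$ up toward the saddle, and it holds $z$ slightly above the valley $z=\nu s$. This displacement causes $\partial_sc$ to change sign before $s$ reaches zero. Soon after the iterate passes this crest, the linear program sees a large gain along the $s$-axis, and $\pi$ is raised. The displacement then shrinks, which puts the crest ahead of the iterate again. Meanwhile $y$ oscillates. The oscillation keeps the steps short, and it supplies linearized progress that is never realized.

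The first lemma shows that the origin is the only obstacle in this problem.

**Lemma 3.1** *For large $K$, problem (3.2) is feasible, and (2.5) holds with $\lambda\ne0$ only at $x=0$. Hence MFCQ holds at every feasible point, and the origin is the only infeasible stationary point.*

**Proof.** Since $K$ is an eigenvalue of $H$, we have $\kappa_0\le K^{-5}$. The point $(0,1,K/r,0)$ lies in $\mathcal P$, and there $c=\kappa_0-\frac1{64}<0$.

Suppose that (2.5) holds with $\lambda\ne0$. Only constraints with $c_i(x)\ge0$ can have positive multipliers, so the gradients of the bounds cannot cancel each other. The multiplier of $c$ is therefore positive. It follows that $c(x)\ge0$ and $Hx+e=0$, where a component of $e$ is positive only if that coordinate of $x$ is at or above its upper bound, and negative only if it is at or below its lower bound.

All bounds have modulus at least $K^{-3}$. If $e\ne0$, then $\|x\|\ge K^{-3}$ and

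$$x^THx=-x^Te\le-K^{-3}\|Hx\|\le-K^{-6}/\|H^{-1}\|=-4\kappa_0.$$

This contradicts $c(x)\ge0$. Thus $e=0$ and $x=0$. □

Perturbations are included from the start. A *nearby problem* has $C^2$ functions whose values, gradients and Hessians differ from those of (3.2) by at most $\delta$ on the ball $\mathcal B=\{\|x\|\le K\}$. The perturbed bounds may be nonlinear. We keep the names $f$ and $c$, while $H$, $p$ and $\mathcal P$ always refer to (3.2).

We choose $K$ first, and then $\pi_1$ large and $\delta$ small depending on $K$. The symbols $O(\cdot)$ and $o(\cdot)$ in this section refer to $K\to\infty$. They depend only on the constants in Algorithm I and Assumptions I, and not on $\pi_1$ or the iteration.

The *state* $(\xi,w,u,\omega)$ of a pair $(x,\pi)$ is defined by

$$\pi\nabla c(x)=\big(K\xi,\;Kw,\;r(u-w),\;K\omega\big). \tag{3.3}$$

Multiplying $\pi$ by a constant multiplies the state by that constant. The crest described above is $u=w$. With $M=C(16+2\Gamma T)$, let $\Omega$ be the compact set of states that satisfy

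$$8\le|\xi|\le3\Gamma M,\qquad1-K^{-1/3}\le w\le2\Gamma,\qquad\frac w4\le u\le2\Gamma,\qquad\|\omega\|_\infty\le w. \tag{3.4}$$

We will show that the state never leaves $\Omega$. For a state in $\Omega$, put $b=1$ if $\xi>0$ and $b=\sigma$ if $\xi<0$, and define

$$J=b|\xi|,\qquad D=16+T[w-1]_+.$$

In the next three lemmas we drop the index $k$, and we assume that $x\in\mathcal B$, that $\pi\ge\pi_1$, and that the state of $(x,\pi)$ lies in $\Omega$. We write $d=d(\pi)$ and

$$S=\frac\pi K[m(0)-m(d)],\qquad G=\frac\pi K[m(0)-m(d^{\rm LP})],$$

$$R=\frac{q^\pi(0)-q^\pi(d)}K,\qquad\Lambda=-\frac{(\nabla f+\pi\nabla c)^Td}K.$$

The tests (2.2) and (2.3) then read $S\ge\epsilon_1G$ and $R\ge\epsilon_2G$.

**Lemma 3.2** *We have $m(d)>0$ and $m(d^{\rm LP})>0$. The step satisfies*

$$d_y=-b\operatorname{sign}\xi+o(1),\qquad d_s=(4+o(1))\sqrt K/W_{ss},$$

$$-T-o(1)\le d_z\le1+o(1),\qquad K^3\|d_\zeta\|_\infty\le1+o(1),$$

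*where $W_{ss}\in[1/\chi,1]$ is the diagonal entry of $W$ for the coordinate $s$. Furthermore,*

$$\begin{aligned}d_z&=-T+o(1)&&\text{if } w\ge1+\tfrac12K^{-1/3},\\ d_z&=1+o(1)&&\text{if } w\le1-\tfrac12K^{-1/3},\\ K^3(d_\zeta)_j&=-\operatorname{sign}\omega_j+o(1)&&\text{if } |\omega_j|\ge w/2,\end{aligned} \tag{3.5}$$

*and*

$$S=J-wd_z+o(1),\qquad G=\Delta\big(|\xi|+w+r[w-u]_+\big)+o(1), \tag{3.6}$$

$$J+D-o(1)\le\Lambda\le J+\chi D+o(1),\qquad\Lambda/2\le R\le\Lambda. \tag{3.7}$$

**Proof.** We first fix $K$ and reduce both subproblems to problems on $\mathcal P$. Let $g=\pi\nabla c(x)$, which is bounded on $\Omega$. Since $\|\nabla c(x)-Hx\|\le\delta$, the point $x$ tends to $0$ as $\pi_1\to\infty$ and $\delta\to0$. In this limit $c(x)\to\kappa_0$, $\nabla c(x)\to0$ and $\nabla f(x)\to-p$, and the linearized bounds tend to those of $\mathcal P$. All limits are uniform over $\Omega$.

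Consider minimizing $(\nabla f+g)^Td+\frac12d^TWd$ subject to the linearized bounds. The point $d=0$ satisfies these constraints strictly, with a uniform margin. Hence the multipliers are bounded independently of $\pi$, and the solution tends uniformly to the solution $\hat d$ of

$$\text{minimize } (g-p)^Td+\tfrac12d^TWd\quad\text{subject to } d\in\mathcal P. \tag{3.8}$$

Once $\pi$ exceeds the bound on the multipliers, penalizing the linearized bounds is equivalent to enforcing them. At the solution we have $c+\nabla c^Td>0$, and everywhere $[c+\nabla c^Td]_+\ge c+\nabla c^Td$. The solution therefore minimizes $q^\pi$, so it equals $d(\pi)$, and $m(d)>0$.

Since $d=0$ satisfies the linearized bounds, optimality gives $d^TWd\le K\Lambda$. The identity $R=\Lambda-d^TWd/(2K)$ now proves the last part of (3.7).

The same exact penalty argument applies to the linear program. It shows that $m(d^{\rm LP})>0$, and that $KG$ tends to the maximum of $-g^Td$ over the intersection of $\mathcal P$ with the trust region. Because $\pi_1$ and $\delta$ are chosen after $K$, all these discrepancies can be absorbed in the stated error terms. We may thus work with (3.8).

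The part of $\hat d$ orthogonal to the $s$-axis has norm $O(1)$. The $s$-component of the gradient in (3.8) is therefore $W_{ss}\hat d_s-4\sqrt K+O(1)$. This is negative at $\hat d_s=-1$ and positive at $\hat d_s=K$, so it vanishes at the solution. This gives the formula for $d_s$, and it shows that $\|W\hat d\|=O(\sqrt K)$. Every other coordinate in which $|g-p|\ge\frac12K^{2/3}$ must then lie at the bound opposite in sign to $g-p$. This proves the formula for $d_y$ and (3.5).

In $-g^T\hat d/K$, the coordinates $s$ and $\zeta$ contribute $O(K^{-1/2})$ and $O(K^{-1})$, which gives $S$. The formula for $G$ follows from (3.1), because $\Delta\le\frac14$ and $d_s$ ranges over $[-1,K\Delta]$. Finally,

$$\Lambda=J+(1-w)d_z+16/W_{ss}+o(1),$$

and $(1-w)d_z=T[w-1]_++o(1)$ by (3.4) and (3.5). □

In particular, Algorithm I does not stop at such a state, and it executes Step 4. The next result describes the feedback. Part (a) limits the growth of $\pi$, and part (b) forces a correction when the iterate is well past the crest.

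**Lemma 3.3**

(a) *If $u\ge w$ or $w\ge2$, then $\pi$ is acceptable.*

(b) *If $\pi$ is acceptable, $u\le w/2$ and $|\xi|\le\theta CD$, then $d_z\le-1$.*

**Proof.** (a) Recall that $J\ge8$ and $\Delta\le\frac14$. If $w\ge2$, then Lemma 3.2 gives

$$G\le\tfrac14J+\tfrac14Tw+o(1),\qquad S=J+Tw+o(1),\qquad R\ge\tfrac12J+\tfrac14Tw-o(1).$$

If $u\ge w$ and $w<2$, it gives

$$G\le\tfrac14J+\tfrac12+o(1),\qquad S\ge J-2-o(1),\qquad R\ge\tfrac12J.$$

In both cases $S\ge G$ and $R\ge G$.

(b) Suppose that $d_z>-1$. By (3.5) we have $w=1+o(1)$, so $D=16+o(1)$. Since $\sigma\theta\le2^{3/4}$, it follows that $J\le27C$ and $S\le28C$. On the other hand,

$$\epsilon_1G\ge\epsilon_1\Delta_{\min}rw/2-o(1)=30C-o(1).$$

This contradicts (2.2). □

We now show that the line search always carries $\xi$ well past zero. A superscript $+$ denotes the state of $(x+\alpha d,\pi)$, where $\alpha$ is the accepted step length.

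**Lemma 3.4** *Suppose that $|\xi|\le\theta CD$, and let $a=\alpha\pi/K$. Then*

$$\begin{aligned}\xi^+&=\xi+aK(d_y+o(1)),&\qquad w^+&=w+a(d_z+o(1)),\\ u^+&=u-a(1+o(1))\,\nu d_s/32,&\qquad\omega_j^+&=\omega_j+a\big(2TK^3(d_\zeta)_j+o(1)\big),\end{aligned} \tag{3.9}$$

*and*

$$|\xi|+\tfrac12D\le|\xi^+-\xi|\le2|\xi|+3\chi D. \tag{3.10}$$

*In particular, $1/K\le a=O(1/K)$.*

**Proof.** Since $\|d\|=O(\sqrt K)$, all trial points lie in $\mathcal B$. The step changes $\pi\nabla c$ by $aKH'd$, where $\|H'-H\|\le\delta$. Substituting in (3.3), and noting that $\nu d_s$ is of exact order $K^{-1/2}$, we obtain (3.9).

Let $\Phi=f+\pi c$. Then $\phi_\pi\ge\Phi$ everywhere, with equality in a neighborhood of the origin that does not depend on $\pi$. By Lemma 3.2, $d^THd=Kd_y^2+O(1)$. For $0<\alpha\le1$ we therefore have

$$\Phi(x)-\Phi(x+\alpha d)=K\alpha\big[\Lambda-\tfrac12\alpha\pi b^2(1+o(1))\big].$$

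Put $\bar\alpha=2\Lambda/(\pi b^2)$, which is $O(1/\pi)$. Every $\alpha>(1+o(1))\bar\alpha$ increases $\Phi$, hence also $\phi_\pi$, and is rejected. This includes $\alpha=1$. For $\alpha\le(1-\eta-o(1))\bar\alpha$, the trial point lies where $\phi_\pi=\Phi$, and (2.4) holds because $R\le\Lambda$. Thus the accepted step satisfies

$$\tau(1-\eta-o(1))\bar\alpha\le\alpha\le(1+o(1))\bar\alpha.$$

By (3.9), $|\xi^+-\xi|=\alpha\pi b(1+o(1))$. Hence (3.7) gives

$$2\tau(1-\eta)\big(|\xi|+D/\sigma\big)-o(1)\le|\xi^+-\xi|\le2|\xi|+2\chi D+o(1).$$

The upper bound in (3.10) follows. By A3 and $\sigma\le\sqrt2$, the left side is at least

$$|\xi|+\Big(\frac1{\sqrt2}-\frac{1-\tau}{200\chi}(\theta C+1)\Big)D-o(1).$$

Since $\theta<1.19$, the coefficient of $D$ exceeds $0.707-0.17>\frac12$. This proves the lower bound. The bounds on $a$ follow from (3.9) and (3.10). □

It remains to keep the oscillation from growing. This is the purpose of the unequal bounds on $y$: they prevent two consecutive steps from having nearly the same length in that coordinate.

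**Lemma 3.5** *Suppose that Assumptions I hold, that $x_1\in\mathcal B$, and that the state of $(x_1,\pi_1)$ satisfies*

$$9<\xi<15,\qquad1<w<\tfrac32<u<2,\qquad\|\omega\|_\infty<1. \tag{3.11}$$

*Then Algorithm I does not stop. For all $k$, we have $x_k\in\mathcal B$, the states of $(x_k,\pi_k)$ and $(x_k,\pi_{k+1})$ lie in $\Omega$, and the hypothesis of Lemma 3.4 holds at $(x_k,\pi_{k+1})$.*

**Proof.** Let $X_k=\partial_yc(x_k)/K$, so that $\xi=\pi X_k$ for every $\pi$. Define

$$\ell_k=|X_{k+1}-X_k|,\qquad\beta_k=D_k/\pi_{k+1},$$

where $D_k$ is the value of $D$ at $(x_k,\pi_{k+1})$. We prove the following statements by induction.

(i) The state of $(x_k,\pi_k)$ lies in $\Omega$ and has $|\xi|\le M$.

(ii) The state of $(x_k,\pi_{k+1})$ lies in $\Omega$, and $|X_k|\le\theta C\beta_k$.

(iii) $X_kX_{k+1}<0$, $\ \frac12\beta_k\le|X_{k+1}|\le|X_k|+3\chi\beta_k$, and $\ell_k\le C\beta_k$.

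For $k=1$, statement (i) follows from (3.11). Lemma 3.3(a) gives $\pi_2=\pi_1$, and $|X_1|\le\beta_1$. Hence (ii) holds, and (iii) follows from (3.10).

*The penalty update.* Let $k\ge2$. Assume (i) for $k$ and all three statements for $k-1$. If $\pi$ is increased, then the state of $(x_k,\pi_k)$ has $u<w<2$, by Lemma 3.3(a). At $\pi^\circ=2\pi_k/w$, the state lies in $\Omega$ and has $w=2$, $u<2$ and $|\xi|\le3M$. Thus $\pi^\circ$ is acceptable, and so is every larger value. Assumption A2 gives $\pi_{k+1}\le\Gamma\pi^\circ$, and therefore the new state lies in $\Omega$.

Next we claim that

$$\beta_{k-1}\le\theta\beta_k. \tag{3.12}$$

The previous step changed $w$ by $O(1/K)$, so it changed $D$ by a factor $1+o(1)$. For fixed $x$, the ratio $D/\pi$ is proportional to $(16+T[w-1]_+)/w$. This function is nondecreasing for $w\ge1$ because $T\ge16$, and it varies by a factor $1+o(1)$ on $[1-K^{-1/3},1]$. Since $\theta>1$, the claim follows. We conclude that $|X_k|\le\ell_{k-1}\le C\beta_{k-1}\le\theta C\beta_k$, which completes (ii).

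*The oscillation.* Lemma 3.4 now applies. It gives all of (iii) except the bound on $\ell_k$. By (3.10), statement (iii) for $k-1$, and (3.12),

$$\ell_k\le2|X_k|+3\chi\beta_k\le|X_k|+|X_{k-1}|+3\chi(\beta_{k-1}+\beta_k)\le\ell_{k-1}+7\chi\beta_k. \tag{3.13}$$

We have $\ell_k=\alpha_kb_k(1+o(1))$, where $b_k$ alternates between $1$ and $\sigma$. The ratio $\alpha_k/\alpha_{k-1}$ is an integer power of $\tau=\sigma^{-2}$. Hence $\ell_k/\ell_{k-1}$ is an odd power of $\sigma=\theta^2$, up to a factor $1+o(1)$. Only two cases can occur.

If $\ell_k\le\ell_{k-1}/\theta$, then $\ell_k\le C\beta_k$ by (3.12). If $\ell_k\ge\theta\ell_{k-1}$, then (3.13) gives

$$\ell_k\le\frac{7\chi\beta_k}{1-\tau^{1/4}}\le\frac{28\chi\beta_k}{1-\tau}=C\beta_k.$$

This proves (iii).

*The next state.* For any $k\ge1$, we now derive (i) for $k+1$ from (ii) and (iii). By (iii),

$$8\le\tfrac12D_k\le|\xi^+|\le CD_k\le M.$$

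By (3.9), each of $w$, $u$ and $\omega_j$ changes by $O(1/K)$. We need only examine states close to the corresponding faces of $\Omega$.

- If $w\le1-\frac12K^{-1/3}$, then $w$ increases, by (3.5). If $w\ge\frac32$, then $w$ decreases.
- The variable $u$ always decreases, because $d_s>0$.
- If $u\le w/2$, then $d_z\le-1$ by Lemma 3.3(b). Hence $u-w/4$ increases by at least $a(\frac14-o(1))$.
- If $|\omega_j|\ge w/2$, then $|\omega_j|$ decreases by $a(2T+o(1))$, while $w$ decreases by at most $a(T+o(1))$.

Thus all inequalities in (3.4) are preserved. □

We are ready for the main result, which we state in the original scaling.

**Theorem 3.6** *Let the parameters of Algorithm I, including $\pi_1$, and constants $0<\mu_{\min}\le\mu_{\max}$ and $\Gamma>1$ be given, and suppose that A3 holds. Then there are a problem (2.1), a ball, and a nonempty open set $U$ with the following properties.*

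(a) *The objective is a positive multiple of the squared Euclidean distance to a point. One constraint is quadratic and the others are linear. The problem is feasible, satisfies MFCQ at every feasible point, and has exactly one infeasible stationary point.*

(b) *For this problem, and for every problem sufficiently close to it in the $C^2$ norm on the ball, there is a point $x_*$ near which $v$ is $C^2$, with $v(x_*)>0$ and $\nabla v(x_*)=0$. The matrix $\nabla^2v(x_*)$ is nonsingular and has a negative eigenvalue.*

(c) *For each of these problems, every run of Algorithm I that starts in $U$ and satisfies A1 and A2 is infinite, and*

$$\pi_k\to\infty,\qquad x_k\to x_*,\qquad v(x_k)<v(x_*)\quad\text{for all }k.$$

**Proof.** We take problem (3.2) and undo the normalization. Part (a) is Lemma 3.1.

For (3.2), the state of $(x,\pi_1)$ is an invertible linear function of $x$. Let $U$ be the preimage of a nonempty open set whose closure lies in the region (3.11). For small $\delta$, every $x_1\in U$ satisfies (3.11) for every nearby problem, and Lemma 3.5 applies.

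Suppose that $\pi_k$ is eventually constant. By Lemmas 3.2 and 3.4, $u$ then decreases by at least a fixed amount at every iteration. This contradicts $u>0$. There are therefore infinitely many increases, each by at least $\rho$, and $\pi_k\to\infty$.

Since the states are bounded, $\nabla c(x_k)\to0$. The map $\nabla c$ is injective on $\mathcal B$ when $\delta\|H^{-1}\|<1$. Hence $x_k$ converges to its unique zero $x_*$, which satisfies $\|x_*\|\le\delta\|H^{-1}\|$. Near $x_*$ we have $v=c>0$, and $\nabla^2c(x_*)$ is close to $H$. This proves (b) and the convergence in (c).

For a vector $g=(K\xi,Kw,r(u-w),K\omega)$, direct calculation gives

$$\tfrac12g^TH^{-1}g=K^2\big(\tfrac12w^2-16u^2\big)+\frac K2\xi^2+\frac{\|\omega\|^2}{4TK}. \tag{3.14}$$

On $\Omega$ we have $16u^2\ge w^2$, so (3.14) is at most $-K^2/4$. Take $g=\pi_k\nabla c(x_k)$. By Taylor's theorem, $\pi_k^2[c(x_k)-c(x_*)]$ differs from (3.14) by at most $\delta$ times a constant that depends on $K$. Thus $v(x_k)<v(x_*)$ when $\delta$ is small. □

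Along these runs, $m_k(0)-m_k(d_k^{\rm LP})=KG/\pi_k\to0$. An implementation that applies Step 3 with any positive tolerance will therefore declare this feasible problem locally infeasible.

The large dimension is used only to obtain (3.1). If we delete $\zeta$ and take $(y,z,s/K)$ as the variables, then (3.1) still holds and the proof is unchanged. This gives an example in three variables, with A1 replaced by $\chi^{-1}\nabla^2f\preceq W_k\preceq\nabla^2f$ in the normalized scale.

## 4 Two Other Penalty Updates

We now keep the subproblem and the line search, and change only the treatment of $\pi$. Throughout this section we consider the unperturbed problem (3.2), with $K$ fixed.

Since $f\ge0$ and $\pi_k$ is nondecreasing, the sequence

$$v(x_k)+f(x_k)/\pi_k\quad\text{is nonincreasing.} \tag{4.1}$$

This device is taken from the proof of Lemma 3.8 in [6]. It shows that Assumption A2 cannot be omitted from Theorem 3.6.

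**Proposition 4.1** *In any run described by Theorem 3.6, suppose that one increase is replaced by an acceptable value*

$$\pi_{k+1}>\frac{f(x_k)}{v(0)-v(x_k)}.$$

*Then the origin is not a limit point, however the run is continued.*

**Proof.** By (2.4) and (4.1), every later iterate satisfies $v(x_j)\le v(x_k)+f(x_k)/\pi_{k+1}<v(0)$. □

The second change retains a fixed growth factor. As in classical penalty methods, it waits until the current penalty function is nearly stationary.

**Algorithm II: Delayed Steering**

Initial data: as in Algorithm I, together with $\gamma>1$ and $\kappa>0$.

For $k=1,2,\dots$

1. Choose $W_k$ and $\Delta_k\in[\Delta_{\min},\Delta_{\max}]$, and compute $d_k=d_k(\pi_k)$.
2. If $m_k(d_k)>0$, if $\pi_k$ is not acceptable, and if
$$q_k^{\pi_k}(0)-q_k^{\pi_k}(d_k)\le\kappa/\pi_k^2, \tag{4.2}$$
set $\pi_{k+1}=\gamma\pi_k$ and $x_{k+1}=x_k$.
3. Otherwise set $\pi_{k+1}=\pi_k$ and perform Step 5 of Algorithm I.

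**Theorem 4.2** *Apply Algorithm II to (3.2), with any $x_1$, any $\pi_1>0$, and matrices that satisfy A1. Then the iterates are bounded, the penalty parameter is increased finitely often, and every limit point is a KKT point.*

**Proof.** The function $v$ is coercive and (4.1) still holds, so the iterates are bounded. The optimality conditions of the subproblem provide $\lambda\in[0,1]^{\mathcal I}$ with

$$\nabla f+Wd+\pi\sum_i\lambda_i\nabla c_i=0,\qquad q^\pi(0)-q^\pi(d)=\tfrac12d^TWd+\pi\Big(v-\sum_i\lambda_ic_i\Big). \tag{4.3}$$

Both terms in the last sum are nonnegative. Moreover, $\lambda_i=1$ for every linearized constraint that $d$ violates.

Suppose that there are infinitely many increases. In the rest of the proof, $O(\cdot)$ refers to $\pi\to\infty$. At an increase, (4.2) and (4.3) give

$$\frac{\nabla f}\pi+\sum_i\lambda_i\nabla c_i=O(\pi^{-2}),\qquad v-\sum_i\lambda_ic_i=O(\pi^{-3}),\qquad\max_i\lambda_i=1.$$

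By Lemma 3.1, these iterates converge to the origin, where no constraint function vanishes. The second estimate then shows that the multiplier of $c$ is $1-O(\pi^{-3})$ and that the others are $O(\pi^{-3})$. The first estimate now yields

$$x=H^{-1}p/\pi+O(\pi^{-2}).$$

Let $x'$ and $x''$ be the iterates at two successive increases, made from the values $\pi/\gamma$ and $\pi$. Near the origin,

$$\phi_\pi(x)=\phi_\pi(0)-p^Tx+\tfrac12\|x\|^2+\tfrac\pi2x^THx.$$

Substituting $x'=\gamma H^{-1}p/\pi+O(\pi^{-2})$ and $x''=H^{-1}p/\pi+O(\pi^{-2})$, we find

$$\phi_\pi(x'')-\phi_\pi(x')=-\frac{(\gamma-1)^2}{2\pi}\,p^TH^{-1}p+O(\pi^{-2}).$$

The vector $p$ has the form used in (3.14), with $\xi=0$, $\omega=0$, $w=1$ and $u>1$. Hence $p^TH^{-1}p<0$, and $\phi_\pi(x'')>\phi_\pi(x')$ for large $\pi$. This is impossible, because $\phi_\pi$ does not increase between the two updates.

Thus $\pi_k=\bar\pi$ for all large $k$. By (4.3), the model decrease is at least $\frac12\mu_{\min}\|d_k\|^2$. Since $|\phi_{\bar\pi}(x_k+\alpha d_k)-q_k^{\bar\pi}(\alpha d_k)|$ is at most a constant times $\alpha^2\|d_k\|^2$, the step lengths are bounded away from zero. By (2.4), the model decrease tends to zero, and so does $d_k$. Passing to the limit in (4.3), we see that every limit point is stationary for $\phi_{\bar\pi}$, and is a KKT point if it is feasible.

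Suppose that a limit point is infeasible. Along a subsequence converging to it, $m_k(d_k)>0$ and (4.2) holds, so $\bar\pi$ is acceptable. Then (2.3) gives $m_k(0)-m_k(d_k^{\rm LP})\to0$. Since $\Delta_k\ge\Delta_{\min}$, the limit point is stationary for $v$, and by Lemma 3.1 it is the origin. But $\nabla\phi_{\bar\pi}(0)=-p\ne0$, a contradiction. □

## 5 Final Remarks

Under Assumptions I, a steering method can converge to a saddle point of the constraint violation from an open set of starting points, for an open set of problems. Randomizing the starting point, the data, the Hessian approximations or the penalty factor within fixed bounds cannot guarantee escape. In our example the cause is the timing of the increases, since the same subproblem and line search produce only KKT limit points when the increases are delayed. A report of local infeasibility from Algorithm I is therefore a first-order statement only, even for generic data.

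The basin that we construct is small and the constants are large, so the result says nothing about how often this behavior occurs in practice. Theorem 4.2 concerns problem (3.2) and is not a general guarantee for Algorithm II. Our argument does not cover backtracking factors below $1/2$, Hessian approximations that grow with $\pi$, or the trust region methods of [7]. We do not know whether steering can stabilize a saddle point in these cases.
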